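\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lit}{\mathit{lit}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\ol}{\overline}
\newcommand{\redres}{\forall\text{Red+Res}}
\newcommand{\expres}{\forall\text{Exp+Res}}
\newcommand{\redexpres}{\forall\text{Red+}\forall\text{Exp+Res}}
\newcommand{\fr}{\text{Frege+}\forall\text{red}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Pure}{\mathsf{Pure}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\red}{(\forall\mathrm{red})}
\newcommand{\res}{(\mathrm{res})}
\newcommand{\resp}{(\mathrm{res}^+)}
\newcommand{\unk}{\mathord{?}}

\begin{document}

\title{On Strengthening and Winning Strategies in CEGAR Based QBF Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Clausal abstraction solves a quantified Boolean formula (QBF) by passing sets of clauses between quantifier levels.
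Its strengthening rule exchanges a clause in such a set for clauses that subsume it on the inner levels.
Tentrup proposed to test subsumption on the existential literals only, provided that no tautology arises, and left the formalization open.
We formalize this rule, prove it sound, and ask which winning strategies it can express.
Consider the QBFs that force the universal player to compute a given Boolean function, with the inputs quantified in separate blocks in a given order.
Up to a polynomial, the smallest refutation of such a QBF has the size of the smallest ordered branching program that makes one forward sweep followed by parallel backward sweeps.
On formulas with $d$ blocks, Frege systems over circuits with universal reduction simulate the calculus in depth $O(\log d)$, and depth $\Omega(\log d)$ is necessary unless the degree of the overhead grows with $d$.
For unbounded $d$, constant depth can cost an exponential blow-up, even with counting gates modulo a prime.
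Nevertheless, the calculus does not polynomially simulate tree-like $Q$-resolution.
\end{abstract}

\section{Introduction}

A refutation of a quantified Boolean formula (QBF) usually contains a winning strategy for the universal player.
The strategies that a solving method can represent succinctly limit the formulas that it can refute quickly.
They also tell us how strong a proof format has to be in order to certify the method.

Clausal abstraction~\cite{RT15} and clause selection~\cite{JM15b} are methods based on counterexample guided abstraction refinement (CEGAR).
Tentrup~\cite{Ten17} captured them by the calculus $\redres$, which is equivalent to level-ordered $Q$-resolution.
He modeled the strong UNSAT refinement of the solver CAQE by a \emph{strengthening rule}: in a set of clauses whose inner parts are known to be contradictory, a clause may be exchanged for any clause whose inner part subsumes its own.
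He also observed that the rule is fragile.
On a family $\mathrm{CR}'_n$ it is blocked merely because the clauses contain different universal variables, and this family separates the calculus from $Q$-resolution and $\expres$.
As a remedy he suggested to compare the existential literals only, and to require separately that no resolvent becomes a tautology.

The suggestion looks like a small repair.
In this paper we ask what it does to the strategies of the calculus.
We first give it two precise forms.
The calculus $\Safe$ looks for tautologies in the whole derivation into which the new clauses are substituted.
The calculus $\Pure$ uses a simpler sufficient test that needs no access to that derivation.
Both are sound and can be checked in polynomial time.

We then determine, up to a polynomial, the cost of forcing a universal variable to equal a given Boolean function whose inputs lie in separate blocks.
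For $\Pure$ it is the size of an ordered binary decision diagram (OBDD).
For $\Safe$ it is the size of a \emph{two-sweep program}.
Such programs include all decision trees, even those that ignore the order of the prefix.

The characterization shows that the repair is not small.
The original rule has strategies of constant depth, whereas the strategies of the new rule can be complete for logarithmic space.
We prove that Frege systems with universal reduction need depth $\Theta(\log d)$ to simulate either calculus on $d$ blocks, if the degree of the overhead is to be independent of $d$.
The characterization also shows that the repair does not close the gap that motivated it.
Tree-like $Q$-resolution remains exponentially stronger on some formulas, and the lower bound survives every change of the matrix that preserves the forced function.

\section{Preliminaries}

\subsection{Quantified Boolean Formulas}

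A QBF has the form $Q_1X_1\dots Q_dX_d.\,\bigwedge_{i=1}^m C_i$ with alternating quantifiers.
We assume that $Q_d=\exists$ and that no clause is tautological, and we identify clauses with their indices.
The literals of $C_i$ at level $k$ form the clause $\lit(i,k)$.
The clauses $\lit(i,{>}k)$ and $\lit(i,{\le}k)$ are defined analogously, and $\ex(i,{>}k)$ is the existential part of $\lit(i,{>}k)$.
For a set $P$ of indices, $\lit(P,k)=\bigcup_{i\in P}\lit(i,k)$.
If $\xi$ is an assignment to $Y$, then $[Y\ne\xi]$ is the clause over $Y$ that only $\xi$ falsifies.

In the evaluation game, two players assign the blocks from left to right.
A \emph{winning strategy} is a strategy of the universal player that always falsifies some clause.
It exists if and only if the QBF is false.

\begin{definition}
Let $f$ be a Boolean function whose inputs are partitioned into nonempty sets $Y_1,\dots,Y_n$, where $n\ge2$.
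A false QBF \emph{forces} $f$ if
\begin{itemize}
\item $Y_1,\dots,Y_n$ lie in $n$ different existential blocks, in this order, and
\item there are a later universal variable $u$ and an assignment $\rho$ to the other existential variables left of $u$ such that, for every input $\alpha$, every winning strategy answers $\rho\cup\alpha$ with $u=f(\alpha)$.
\end{itemize}
\end{definition}

\subsection{Clausal Abstraction}

The lines of $\redres$~\cite{Ten17} are \emph{objects} $P^k$, where $P$ is a nonempty set of indices and $k$ is a level.
The axioms are the objects $\{i\}^k$ with $\lit(i,{>}k)=\emptyset$.
For universal $k$, the rule $\red$ derives $P^{k-1}$ from $P^k$ if $\lit(P,k)$ is not tautological.
For existential $k$, the rule $\res$ derives $(\bigcup_tP_t)^{k-1}$ from objects $P_t^k$ and a resolution refutation of the clauses $\lit(P_t,k)$.
A refutation ends in an object of level $0$, its \emph{root}.

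At an existential level $k$, the strengthening rule takes $(P\cup\{i\})^k$ and a fresh variable $a$.
It yields $(P\cup\{a\})^k$, together with objects $\{\ol a,j\}^k$ for indices $j$ that satisfy $\lit(j,{>}k)\subseteq\lit(i,{>}k)$.
Fresh literals count as literals of level $k$ and are dropped from the conclusion of $\res$.
We write $\Str$ for $\redres$ with this rule.

\subsection{Proof Systems}

The \emph{size} of a refutation is the length of its description, including the formula.
A system \emph{$p$-simulates} another if its smallest refutations are at most polynomially larger.

The system $\fr$~\cite{BBCP20} adds one rule to a propositional Frege system: if $u$ is universal and no variable of a line is quantified right of $u$, then $u$ may be replaced in this line by a constant.
In \emph{depth-$D$} $\fr$ the lines are circuits of depth at most $D$ with unbounded fan-in.
Constant depth with additional $\mathrm{MOD}_p$ gates gives $\mathrm{AC}^0[p]$-$\fr$, and arbitrary circuits give extended $\fr$.
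We use three published results.

\begin{description}
\item[(F1)] From a refutation of size $N$ in any of these systems one obtains a winning strategy that computes each universal variable, from the variables to its left, by a decision list of negated lines~\cite{BBCP20}.
This gives circuits of the same kind as the lines (formulas for plain $\fr$) of size $N^{O(1)}$.
The exponent and the additive increase in depth are absolute constants.
\item[(F2)] For each prime $p$ and each fixed depth, circuits with $\mathrm{MOD}_p$ gates for the majority of $n$ bits have size $2^{n^{\Omega(1)}}$~\cite{Raz87,Smo87}.
\item[(F3)] Consider the problem of computing the $(1,1)$ entry of a product of $k$ Boolean $n\times n$ matrices with at most one $1$ in each row and column.
For $k\le\log^*n$ and $D\le\log k$, circuits of depth $D+1$ for this problem have size $n^{\Omega(k^{1/(2D)})}$, with an absolute implied constant~\cite[Theorem~1.6 and the subsequent remark on circuits]{Ros24}.
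\end{description}

\section{Proof Calculi}

\subsection{A Proof System for Existential Subsumption}

It is convenient to merge strengthening and resolution into one rule.
Figure~\ref{fig:rules} shows the resulting rules.
They do not mention universal literals, which we treat afterwards.
The same object may occur several times as a premise of $\resp$.
The old rule $\res$ is the case $J_{t,i}=\{i\}$.

\begin{figure}[t]
\[
\frac{}{\{i\}^d}\ (\mathrm{init})
\qquad
\frac{P^k}{P^{k-1}}\ \red
\qquad
\frac{P_1^k\quad\cdots\quad P_r^k\quad\pi}{\bigl(\bigcup_{t,i}J_{t,i}\bigr)^{k-1}}\ \resp
\]
In $\red$, level $k$ is universal.
In $\resp$, level $k$ is existential, and for each $t$ and each $i\in P_t$ there is a nonempty set $J_{t,i}$ of indices $j$ with $\ex(j,{>}k)\subseteq\ex(i,{>}k)$.
The variables $a_{t,i}$ are fresh, and $\pi$ is a resolution refutation of
\begin{equation}\label{eq:clauses}
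\bigwedge_t\Bigl(\bigvee_{i\in P_t}a_{t,i}\Bigr)\ \wedge\
\bigwedge_t\ \bigwedge_{i\in P_t}\ \bigwedge_{j\in J_{t,i}}\bigl(\ol a_{t,i}\vee\lit(j,k)\bigr).
\end{equation}
\caption{The rules shared by $\Safe$ and $\Pure$.}
\label{fig:rules}
\end{figure}

We regard objects as the nodes of a directed acyclic graph.
Each is derived by one inference, and each except the root is used as a premise.

\begin{example}
It is not enough to keep the old side condition of $\red$.
The formula
$\exists x\,\forall v\,\exists y\,\forall u\,\exists z.\ (x\vee z)(u\vee z)(\ol u\vee\ol z)$
is true.
The object $\{1,3\}^1$ is derivable in $\redres$.
Exchanging clause $1$ for clause $2$ gives $\{2,3\}^0$.
The tautology $u\vee\ol u$ only appears when the derivation is replayed with the new clause, three levels further in.
\end{example}

\paragraph{Branches.}
We describe such replays as follows.
A \emph{step} from an object $O^{k-1}$ consists of one of its premises $P^k$ and a map $g\colon P\to O$.
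For $\red$, the map is the identity.
For $\resp$, the step selects a number $t$, the premise is $P_t$, and $g(i)\in J_{t,i}$ for all $i\in P_t$.
A \emph{branch} is a possibly empty sequence of steps through objects $O_k,\dots,O_l$ of levels $k,\dots,l$.
Its \emph{trace} is the composition $h=g_{k+1}\circ\dots\circ g_l\colon O_l\to O_k$ of their maps.
Thus $h(i)$ is the clause that takes the place of $i$ in the replay.
The subset condition of $\resp$ gives
\begin{equation}\label{eq:subset}
\ex(h(i),{>}l)\subseteq\ex(i,{>}l)\qquad\text{for all }i\in O_l .
\end{equation}

\begin{definition}
Consider a refutation by the rules of Fig.~\ref{fig:rules}.
\begin{itemize}
\item It is a $\Safe$ refutation if, for every branch that ends at a universal level $l$, the clause $\lit(h(O_l),l)$ is not tautological.
\item In $\resp$, call a literal \emph{new} for $j\in J_{t,i}$ if it lies in $\lit(j,{>}k)\setminus\lit(i,{>}k)$.
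The refutation is a $\Pure$ refutation if every $\red$ satisfies the old side condition, and the negation of a new literal for $j\in J_{t,i}$ never occurs in a clause of $J_{t,i'}$ with $i'\ne i$.
\end{itemize}
\end{definition}

The first condition is our reading of Tentrup's proposal.
The second inspects one inference at a time, so a solver can test it without storing derivations.

\begin{theorem}\label{thm:basic}
$\Safe$ refutations can be recognized in polynomial time.
Every $\Pure$ refutation is a $\Safe$ refutation, and $\Pure$ $p$-simulates $\Str$.
\end{theorem}
\begin{proof}
Fix a universal level $l$.
For an object $O$ of level at most $l$, let $E(O)$ be the set of pairs of distinct indices that lie together in $h(O_l)$ for some branch from $O$ to level $l$.
At level $l$, all pairs in $O$ belong to $E(O)$.
The rule $\red$ leaves $E$ unchanged.
For the conclusion of $\resp$, it consists of the pairs of distinct $j\in J_{t,i}$ and $j'\in J_{t,i'}$ with $\{i,i'\}\in E(P_t)$.
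So all these sets can be computed in polynomial time.
As no single clause is tautological, it remains to test each pair for complementary literals of level $l$.

Next, suppose that a branch of a $\Pure$ refutation maps $i,i'\in O_l$ to clauses with complementary literals of level $l$.
The clauses $i,i'$ themselves have no such literals, by the side condition of $\red$.
Hence some step maps two indices without such a clash to two indices with a clash.
The latter are distinct, so the former are too, and one of the clashing literals is new.
This contradicts purity.

Finally, take a $\Str$ refutation.
By induction we derive a nonempty subset of each of its objects without fresh literals.
An axiom $\{i\}^k$ follows from $\{i\}^d$ by trivial inferences, and the side condition of $\red$ passes to subsets.
Consider an application of $\res$ with conclusion $O^{k-1}$.
Each premise descends, by zero or more strengthening steps, from an object $P^k$ without fresh literals.
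Each fresh variable descends from one index $i$ of such a $P$, and we rename it to $a_{P,i}$.
Identifying variables does not increase the size of resolution refutations.
Put
\[
J_{P,i}=\{j\in O\mid\lit(j,{>}k)\subseteq\lit(i,{>}k)\}.
\]
Now each premise is tautological, or contains $\ol a_{P,i}$ and some $j\in J_{P,i}$, or contains for every $i\in P$ one of $i$ and $a_{P,i}$.
If it contains $i$, then $i\in J_{P,i}$.
So the clause of every non-tautological premise has a subclause with a short derivation from~\eqref{eq:clauses}.

If the induction provides only $P'\subseteq P$, set $a_{P,i}=0$ for $i\notin P'$.
If $J_{P,i}$ is empty for some $i\in P'$, satisfy all clauses of $P$ by setting $a_{P,i}$ to $1$ and its other fresh variables to $0$, and drop $P$.
What remains is an application of $\resp$ without new literals whose conclusion is a subset of $O$.
\qed
\end{proof}

\begin{theorem}\label{thm:sound}
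$\Safe$ and $\Pure$ are sound and refutationally complete.
Given a refutation and the existential moves, the moves of a winning strategy can be computed in logarithmic space.
\end{theorem}
\begin{proof}
Completeness follows from Theorem~\ref{thm:basic} and the completeness of $\redres$~\cite{Ten17}.
For soundness, let $\alpha$ assign the existential variables.
For an application of $\resp$ at level $k$, put
\[
A_t=\bigwedge_{i\in P_t}\ \bigvee_{j\in J_{t,i}}\neg\lit(j,k).
\]
Some $A_t$ holds under $\alpha$.
Otherwise we could satisfy~\eqref{eq:clauses} by giving $a_{t,i}$ the value of $\bigwedge_{j\in J_{t,i}}\lit(j,k)$.
The \emph{step chosen by $\alpha$} takes the least such $t$.
It maps each $i\in P_t$ to the least $j\in J_{t,i}$ for which $\lit(j,k)$ is false.
For $\red$ there is only one step.

Starting at the root, the chosen steps form a branch $O_0,\dots,O_d$ with maps $g_k$.
Let $h_k$ be its trace up to level $k$, which depends only on the existential moves up to that level.
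At a universal level $l$, the strategy falsifies $\lit(h_l(O_l),l)$ and assigns the other variables of the block arbitrarily.
This is possible by safety.

Let $O_d=\{i\}$, let $i_k$ be the image of $i$ in $O_k$, and let $j=i_0$.
The universal literals of $C_j$ are false, because $j\in h_l(O_l)$ for every $l$.
For existential $k$, inclusion~\eqref{eq:subset} gives $\lit(j,k)\subseteq\lit(i_{k-1},k)$, and this clause is false because $i_{k-1}=g_k(i_k)$.
Hence $C_j$ is false and the strategy wins.

To find $O_k$, one walks from the root and stores only the current object.
To evaluate $h_l(i)$, one applies $g_l,\dots,g_1$ in turn and recomputes each object when it is needed.
This takes logarithmic space.
\qed
\end{proof}

\begin{example}
Up to the names of its variables, $\mathrm{CR}'_n$ is
\[
\exists(x_{ij})\,\forall(u_{ij})\,\exists(y_i),(z_j).\
\Bigl(\bigvee_i\ol y_i\Bigr)\Bigl(\bigvee_j\ol z_j\Bigr)
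\bigwedge_{i,j}(x_{ij}\vee u_{ij}\vee y_i)(\ol x_{ij}\vee\ol u_{ij}\vee z_j).
\]
Derive an object of level $1$ from $\bigvee_i\ol y_i$ and one clause containing $y_i$ for each $i$.
Derive a second one in the same way for the $z_j$.
In $\resp$, exchange each short clause for all $n$ clauses with the same innermost literal.
Within a premise all universal literals have the same sign, so this is allowed in $\Pure$.
The fresh variables of the long clauses are false by unit clauses.
The rest of~\eqref{eq:clauses} is
$(\bigvee_ia_i)(\bigvee_ja'_j)\bigwedge_{i,j}(\ol a_i\vee x_{ij})(\ol a'_j\vee\ol x_{ij})$,
which is refuted in $O(n^2)$ steps through the clauses $\ol a_i\vee\ol a'_j$.
\end{example}

\begin{example}\label{ex:eq}
The equality formula $\mathrm{EQ}_n$~\cite{BBH19} is
\[
\exists x_1\dots x_n\,\forall u_1\dots u_n\,\exists z_1\dots z_n.\
\Bigl(\bigvee_iz_i\Bigr)\bigwedge_i(x_i\vee u_i\vee\ol z_i)(\ol x_i\vee\ol u_i\vee\ol z_i).
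\]
Derive the object of level $1$ that consists of the long clause and the clauses $x_i\vee u_i\vee\ol z_i$.
Exchange the $i$-th of these for both clauses that contain $\ol z_i$.
Each $u_i$ occurs in only one of the sets $J$, so this is allowed in $\Pure$.
The $i$-th fresh variable implies both $x_i$ and $\ol x_i$, so~\eqref{eq:clauses} is refuted in $O(n)$ steps.
\end{example}

\subsection{Strategies}

The strategy in Theorem~\ref{thm:sound} moves inward to find an object and then outward to find the clauses that its indices stand for.
The following model isolates this behavior.

\begin{definition}
A \emph{two-sweep program} on $Y_1,\dots,Y_n$ has nonempty sets $F_0,\dots,F_n$ of forward states and $B_0,\dots,B_n$ of backward states, with $F_0=\{q_0\}$ and $B_0=\{0,1,\unk\}$.
States of different layers are regarded as distinct.
\begin{itemize}
\item Each $q\in F_{k-1}$ reads a set $Y_q\subseteq Y_k$.
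A \emph{transition} of layer $k$ is a triple $(q,\xi,r)$, where $q\in F_{k-1}$, $\xi$ assigns $Y_q$, and $r\in B_k$.
The program specifies states $\delta(q,\xi)\in F_k$ and $\beta(q,\xi,r)\in B_{k-1}$.
\item On input $\alpha$, the forward run is given by $q_k=\delta(q_{k-1},\xi_k)$, where $\xi_k$ is the part of $\alpha$ that $q_{k-1}$ reads.
For every $s\in B_n$ there is a backward run, given by $r_n=s$ and $r_{k-1}=\beta(q_{k-1},\xi_k,r_k)$.
\item The program \emph{computes} $f$ if, on every input $\alpha$, some backward run ends in $f(\alpha)$ and none ends in $1-f(\alpha)$.
\end{itemize}
A \emph{one-sweep program} has only the forward part, with transitions $(q,\xi)$ and $F_n=\{0,1\}$, and it outputs $q_n$.
The \emph{size} of a program is the number of its transitions and input variables.
\end{definition}

If all $Y_k$ are singletons, one-sweep programs are layered OBDDs.

\begin{theorem}\label{thm:extract}
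Let a QBF with $m$ clauses force $f$.
If it has a $\Safe$ refutation with $S$ objects, then $f$ has a two-sweep program with $|F_k|\le S$ and $|B_k|\le m+1$ for $k\ge1$.
If it has a $\Pure$ refutation with $S$ objects, then $f$ has a one-sweep program with $|F_k|\le S+2$.
\end{theorem}
\begin{proof}
Let $u$ and $\rho$ witness that $f$ is forced, and let $l$ be the level of $u$.
Consider the branch to level $l$ chosen by $\rho\cup\alpha$.
Some clause in $h_l(O_l)$ contains a literal of $u$.
Otherwise the strategy of Theorem~\ref{thm:sound} could give $u$ either value.
By safety only one of the two literals occurs, and $f(\alpha)$ is the value that falsifies it.

Put $l_0=0$ and $l_n=l$, and let $l_k$ be the level of $Y_k$ for $0<k<n$.
Let $F_k$ be the set of objects of level $l_k$, and let $B_k=\{1,\dots,m,\unk\}$ for $k\ge1$.
Given $O\in F_{k-1}$ and an assignment $\xi$ to $Y_k$, the steps chosen by $\rho\cup\xi$ form a branch from $O$ to level $l_k$.
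Let $\delta(O,\xi)$ be its last object.
Let $\beta(O,\xi,\cdot)$ be its trace, extended by the value $\unk$ outside $\delta(O,\xi)$.
For $k=1$, replace a resulting index $j$ by $1$ if $\ol u\in C_j$, by $0$ if $u\in C_j$, and by $\unk$ otherwise.
The backward runs inspect exactly the clauses in $h_l(O_l)$, so the program computes $f$.

Now assume that the refutation is in $\Pure$.
Suppose that some step $g_k$ of the chosen branch maps an index $i$ to a clause with a literal $\lambda$ of $u$ that is not in $C_i$, and take the least such $k$.
By purity, no clause in $g_k(O_k)$ contains $\ol\lambda$.
The maps $g_{k-1},\dots,g_1$ add no literal of $u$.
Hence no clause in $h_k(O_k)\supseteq h_l(O_l)$ contains $\ol\lambda$, and $f(\alpha)$ is the value that falsifies $\lambda$.
If there is no such step, then the literal of $u$ in $h_l(O_l)$ already occurs in $O_l$.
Since $\lit(O_l,l)$ is not tautological, $O_l$ determines $f(\alpha)$.
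So a forward sweep can store the current object until the value is known, and the value afterwards.
\qed
\end{proof}

For the converse, we let the universal player write down all runs of a program.
There may be exponentially many sets of runs, so the refutation cannot treat them separately.
It refutes a set of \emph{placeholder} clauses once, and then exchanges the placeholders for transitions, one layer at a time.

\begin{theorem}\label{thm:construct}
If $f$ has a two-sweep program of size $N$, then some QBF that forces $f$ has a $\Safe$ refutation of size $N^{O(1)}$.
If $f$ has a one-sweep program of size $N$, the same holds with $\Pure$.
In both cases, every winning strategy sets all universal variables left of the forced variable to~$0$, and the QBF has $2n+3$ blocks.
\end{theorem}
\begin{proof}
We start with two-sweep programs.

\emph{The formula.}
For $s\in B_n$ and $0<k<n$, let $U^s_k$ be a nonempty set of variables whose assignments encode the pairs in $F_k\times B_k$ injectively.
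Let $U$ be the union of these sets.
Let $Z$ contain a variable $z^s_k$ for each $s\in B_n$ and $1\le k\le n$.
Let $W$ contain a variable $w_r$ for each backward state $r$.
The prefix is
\[
\exists W\,Y_1\ \forall v_1\ \exists Y_2\ \cdots\ \forall v_{n-1}\ \exists Y_n\ \forall u\ \exists y\ \forall U\ \exists Z,
\]
where $y$ only separates two blocks.
The matrix consists of the clauses
\begin{align*}
G&=v_1\vee\dots\vee v_{n-1}\vee\textstyle\bigvee_{s,k}\ol z^{\,s}_k,\\
T^s_{q,\xi,r}&=[Y_q\ne\xi]\vee[U^s_{k-1}\ne(q,\beta(q,\xi,r))]\vee[U^s_k\ne(\delta(q,\xi),r)]\vee z^s_k,\\
H^s_{r,\kappa}&=w_r\vee z^s_\kappa .
\end{align*}
There is a clause $T^s_{q,\xi,r}$ for each $s\in B_n$ and each transition $(q,\xi,r)$ of a layer $k$, except that we require $r=s$ if $k=n$.
There is a placeholder $H^s_{r,\kappa}$ for each $s\in B_n$, $r\in B_k$ and $1\le\kappa\le k$.
At the two ends we use the following conventions.
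The clause $[U^s_n\ne\cdot\,]$ is empty.
The clause $[U^s_0\ne(q_0,c)]$ is $[u\ne c]$ if $c\in\{0,1\}$, and empty if $c=\unk$.

\emph{The refutation.}
For $k=n,\dots,1$ and $q\in F_k$ we derive an object $O(q)$ of level $2k-1$, the level of $Y_k$.
It consists of $G$, transition clauses of layers greater than $k$, and placeholders $H^s_{r,\kappa}$ with $r\in B_k$.
In the end we derive the root $O(q_0)$.

For all $q\in F_n$, let $O(q)=\{G\}\cup\{H^s_{s,\kappa}\mid s\in B_n,\ 1\le\kappa\le n\}$.
This set is derived by unit resolution on $Z$.
It passes through the levels of $U$, $y$ and $u$ because it has no literals there.

For $q\in F_{k-1}$, apply $\resp$ at level $2k-1$ with one premise $O(\delta(q,\xi))$ for each assignment $\xi$ to $Y_q$.
All sets $J$ are singletons.
In the premise for $\xi$ they are given by
\[
H^s_{r,k}\mapsto T^s_{q,\xi,r},\qquad
H^s_{r,\kappa}\mapsto H^s_{\beta(q,\xi,r),\kappa}\quad(\kappa<k),
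\]
and all other clauses are kept.
These exchanges preserve the inner existential literals.
At level $2k-1$, the new transition clauses contain $[Y_q\ne\xi]$ and the other clauses are empty.
In particular, no placeholder remains when $k=1$, so $W$ does not interfere.
Resolving on the fresh variables gives $[Y_q\ne\xi]$ for every $\xi$, and these clauses are refuted in fewer than $2^{|Y_q|}$ steps.
If $k>1$, we apply $\red$ for $v_{k-1}$.
The result is $O(q)$.
Unused objects are deleted.
The total size is polynomial in~$N$.

\emph{Safety.}
The variables $v_k$ occur only positively, so it suffices to consider branches that end at the level of $u$ or of $U$.
Such a branch passes through the inferences of layers $k+1,\dots,n$ for some $k\le n$.
It is determined by a state in $F_k$ and assignments $\xi_{k+1},\dots,\xi_n$.
The image of its trace consists of $G$, placeholders, and for each $s$ the clauses $T^s$ along the backward run from $s$ through these layers.
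The variables in $U^s_\kappa$ occur in at most two of these clauses.
The two belong to consecutive transitions of one run, so they contain the same literals of $U^s_\kappa$.
The variable $u$ occurs only if $k=0$.
In that case $\xi_1,\dots,\xi_n$ extend to an input, and the backward runs on this input do not end in both $0$ and $1$.
So only one literal of $u$ occurs.

\emph{The forced function.}
The formula is false by Theorem~\ref{thm:sound}.
If some $v_k$ is $1$, the existential player wins by setting all of $Z$ to $1$.
Let $\rho$ set all of $W$ to $1$, and consider a play of a winning strategy on $\rho\cup\alpha$ just before the last block.
For each $s$ and $k$, some transition clause must have been reduced to the unit $z^s_k$.
Otherwise the existential player wins by setting $z^s_k$ to $0$ and the rest of $Z$ to $1$.
For fixed $s$, these $n$ transitions agree with $\alpha$, and consecutive ones agree on the pair encoded by $U^s_k$.
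The first has forward state $q_0$ and the last has backward state $s$.
They are therefore the transitions of the run from $s$.
For some $s$ this run ends in $f(\alpha)$, and its clause of layer $1$ then shows that $u=f(\alpha)$.

\emph{One-sweep programs.}
Add a single backward state to each layer $k\ge1$, and let the backward run end in $\unk$.
Use the same construction, but let $[U^s_n\ne(c,s)]$ be $[u\ne c]$ for $c\in F_n=\{0,1\}$.
The clause of layer $n$ now forces $u=q_n$.

To check purity, consider the premise $O(q')$ with $q'=\delta(q,\xi)$.
The only new literals are the universal literals of the single clause $T^s_{q,\xi,r}$.
No other clause obtained from this premise mentions $U^s_{k-1}$, nor $u$ if $k=n$.
For $k<n$, the others that mention $U^s_k$ are transition clauses of layer $k+1$ with forward state $q'$.
Since $B_k=\{r\}$, they all contain $[U^s_k\ne(q',r)]$, as does $T^s_{q,\xi,r}$.
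The premises of $\red$ have at most one literal at the reduced level, so the old side condition holds as well.
\qed
\end{proof}

\begin{corollary}\label{cor:exact}
Let all $Y_k$ be singletons.
The least size of a $\Safe$ refutation of a QBF that forces $f$ is polynomially related to the least size of a two-sweep program for $f$.
The same holds for $\Pure$ and layered OBDDs in the order $Y_1,\dots,Y_n$.
\end{corollary}
\begin{proof}
Layer $k$ has at most $2\,|F_{k-1}|\,|B_k|$ transitions, or $2\,|F_{k-1}|$ in the one-sweep case.
Apply Theorems~\ref{thm:extract} and~\ref{thm:construct}.
\qed
\end{proof}

\subsection{Comparison Between Calculi}

The backward sweeps let $\Safe$ express strategies that disregard the order of the prefix.
Suppose that $f$ and $\neg f$ have DNFs with $K$ terms in total, for instance because $f$ has a decision tree with $K$ leaves.
Then $f$ has, in every order, a two-sweep program with $|F_k|=1$ and $|B_k|=K+1$ for $k\ge1$.
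Its backward states are the terms and $\unk$.
A run keeps its term until the term is falsified and then moves to $\unk$.
A term that survives yields $1$ if it belongs to $f$, and $0$ if it belongs to $\neg f$.

\begin{theorem}\label{thm:pure-safe}
$\Safe$ is exponentially stronger than $\Pure$.
\end{theorem}
\begin{proof}
Let $n$ be a power of two, and let $f(x_0,\dots,x_{n-1},y_1,\dots,y_{\log n})$ be the bit $x_y$ addressed by $y$.
Put each input in its own set, in this order.
The function has a decision tree with $2n$ leaves.
By Theorem~\ref{thm:construct}, a QBF that forces it has a $\Safe$ refutation of polynomial size.
Different assignments to $x$ give different functions of $y$, so a one-sweep program has $2^n$ states after reading $x$.
By Theorem~\ref{thm:extract}, every $\Pure$ refutation of this QBF has at least $2^n-2$ objects.
\qed
\end{proof}

The order of the levels still matters, whatever the encoding.

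\begin{theorem}\label{thm:intersect}
Let $f=\bigvee_{i=1}^n(x_i\wedge y_i)$, with $Y_1=\{x_1,\dots,x_n\}$ and $Y_2=\{y_1,\dots,y_n\}$.
Every $\Safe$ refutation of a QBF with $m$ clauses that forces $f$ has at least $2^n/(m+1)$ objects.
One such QBF has a tree-like $Q$-resolution refutation with $O(n)$ clauses.
\end{theorem}
\begin{proof}
We apply the standard fooling set argument to the program from Theorem~\ref{thm:extract}.
For $x\in\{0,1\}^n$, let $\ol x$ be its complement, so that $f(x,\ol x)=0$.
On this input, record the forward state $q_1$ and the state $r_1$ of a backward run that ends in~$0$.
Suppose that $x$ and $x'$ have the same record.
On input $(x,\ol{x'})$, the forward run passes through $q_1$.
Some backward run then reaches $r_1$, as it does for $x'$, and continues to $0$, as it does for $x$.
Hence $f(x,\ol{x'})=0$, and by symmetry $f(x',\ol x)=0$.
This implies $x=x'$.
Thus $|F_1|\,|B_1|\ge2^n$, which gives the lower bound.

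For the second claim, take the prefix $\exists Y_1\,\forall v\,\exists Y_2\,\forall u\,\exists z_1\dots z_n$ and the matrix
\[
(v\vee u\vee z_1\vee\dots\vee z_n)\wedge
\bigwedge_i(\ol z_i\vee x_i)(\ol z_i\vee y_i)(\ol u\vee\ol x_i\vee\ol y_i).
\]
For each $i$, reduce $\ol u$ from the last clause and resolve twice to obtain $\ol z_i$.
Then derive $v\vee u$ and reduce it.
This is a tree-like refutation.
If $x_i=y_i=1$ for some $i$, then $u=0$ loses against setting only $z_i$ to $1$.
If there is no such $i$, then $u=1$ loses against setting all $z_i$ to $0$.
So the formula forces $f$.
\qed
\end{proof}

\begin{corollary}\label{cor:incomparable}
$\Safe$ and $\Pure$ are both incomparable with each of tree-like $Q$-resolution, $Q$-resolution, $\expres$, and the calculus $\redexpres$ with strengthening from~\cite{Ten17}.
Moreover, $\Pure$ is exponentially stronger than $\Str$.
\end{corollary}
\begin{proof}
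All four systems $p$-simulate tree-like $Q$-resolution~\cite{JM15a,Ten17}, so Theorem~\ref{thm:intersect} gives one direction.
For the other we use $\mathrm{EQ}_n$ from Example~\ref{ex:eq}.
It needs size $2^n$ in $Q$-resolution~\cite{BBH19}, and the same counting idea applies to the last system, which contains both $\expres$ and $\Str$.

Against an assignment $x$, only the reply $u=x$ wins.
If the root is derived by expansion, then the expansion contains a winning reply to every $x$, so it has $2^n$ branches.
Otherwise the root is derived by $\res$.
For each premise $P^2$ of $\red$, fix a reply that falsifies $\lit(P,2)$.
Put the last inference into the form~\eqref{eq:clauses} as in Theorem~\ref{thm:basic}.
For every $x$, there is then such a $P$ in which each $i$ can be exchanged for a clause $j$ with $\lit(j,1)$ false and $\lit(j,{>}1)\subseteq\lit(i,{>}1)$.
The clauses $\lit(i,3)$ with $i\in P$ are contradictory, so the reply fixed for $P$ wins against $x$.
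Hence there are at least $2^n$ objects.
\qed
\end{proof}

\section{Simulation by Frege Systems}

We now determine how much depth a Frege system needs in order to certify the new rule.
For the upper bound we formalize Theorem~\ref{thm:sound}, with the steps composed in a balanced way.

\begin{theorem}\label{thm:upper}
If a QBF with $d\ge2$ blocks has a $\Safe$ refutation of size $N$, then it has a depth-$O(\log d)$ $\fr$ refutation of size $N^{O(1)}$, where the exponent does not depend on $d$.
In particular, extended $\fr$ $p$-simulates $\Safe$.
\end{theorem}
\begin{proof}
\emph{The circuits.}
For an object $O$ of level $k-1$, let $\chi(O,t,i,j)$ state that the chosen step from $O$ goes to its $t$-th premise and maps $i$ to $j$.
For $\resp$, it says that $t$ is least with $A_t$, and that $j$ is least in $J_{t,i}$ with $\neg\lit(j,k)$.
This is a formula of constant depth over $X_k$.
For $\red$, it is a constant.

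Let $M_k$ be a matrix of formulas.
Its rows are the pairs $(O,j)$ with $O$ of level $k-1$ and $j\in O$, and its columns are the pairs $(P,i)$ with $P$ of level $k$ and $i\in P$.
The entry is the disjunction of $\chi(O,t,i,j)$ over those $t$ for which $P$ is the $t$-th premise of $O$.

Put $M_{a,a+1}=M_{a+1}$.
For $b-a\ge2$, let $M_{a,b}$ be the Boolean matrix product $M_{a,c}M_{c,b}$, where $c-a$ is the largest power of two smaller than $b-a$.
The entries are circuits of polynomial size and depth $O(\log d)$.
The entrywise equivalence of $M_{a,b}$ and $M_{a,b-1}M_b$ has a proof of polynomial size and depth $O(\log d)$.
Indeed, it is the definition if $c=b-1$.
Otherwise $M_{a,b-1}$ is split at the same $c$, and the equivalence follows by distributivity from that for $M_{c,b}$.

Let $R_k(j,P,i)$ be the entry of $M_{0,k}$ in the row for index $j$ of the root and the column $(P,i)$.
Let $R_0(j,P,i)$ be the truth value of $i=j$.
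We have short proofs of
\begin{equation}\label{eq:rec}
R_k(j,P,i)\ \leftrightarrow\ \bigvee_{O,t,e}\bigl(R_{k-1}(j,O,e)\wedge\chi(O,t,i,e)\bigr),
\end{equation}
where $e\in O$ and $P$ is the $t$-th premise of $O$.
For a universal variable $u$ of level $l$, let $\sigma_u$ be the disjunction of all $R_l(j,P,i)$ with $\ol u\in C_j$.
Put $\Sigma=\bigwedge_u(u\leftrightarrow\sigma_u)$.

\emph{The invariants.}
For $k=0,\dots,d$ we prove the following, where $P$ and $P'$ range over the objects of level $k$.
\begin{enumerate}
\item[(a)] $\bigvee_P\bigwedge_{i\in P}\bigvee_jR_k(j,P,i)$.
\item[(b)] $\neg\bigl(R_k(j,P,i)\wedge R_k(j',P',i')\bigr)$, unless $P=P'$ and some branch from the root to $P$ has a trace that maps $i$ to $j$ and $i'$ to $j'$.
\item[(c)] $\Sigma\wedge R_k(j,P,i)\rightarrow\neg\lit(j,{\le}k)$.
\end{enumerate}
They are trivial for $k=0$.
For $k>0$, each follows from~\eqref{eq:rec} by a distinction of polynomially many cases, which adds only a constant to the depth.

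For (a) at an existential level, substitute $\bigwedge_{j\in J_{t,i}}\lit(j,k)$ for $a_{t,i}$ in the resolution refutation $\pi$ of each inference.
This gives a proof of $\bigvee_tA_t$.
Now distinguish cases by the object that witnesses (a) for $k-1$ and by the least $t$ with $A_t$.
For each $i\in P_t$ separately, distinguish cases by the least index in $J_{t,i}$ whose part at level $k$ is false.
At a universal level, (a) is immediate.

For (b), expand both circuits by~\eqref{eq:rec} and take disjuncts with parameters $(O,t,e)$ and $(O',t',e')$.
By (b) for $k-1$, they are contradictory unless $O=O'$ and some branch to $O$ maps $e$ to $j$ and $e'$ to $j'$.
By the definition of $\chi$, they are then contradictory unless $t=t'$ and a single step to the $t$-th premise maps $i$ to $e$ and $i'$ to $e'$.
In the remaining case the branch extends by this step, so (b) claims nothing.

For (c), the literals of levels below $k$ are handled by~\eqref{eq:rec} and induction.
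Let $k$ be existential, and take a disjunct of~\eqref{eq:rec}.
By (b), used with two equal conjuncts, we may assume that some branch to $O$ maps $e$ to $j$.
Then $\lit(j,k)\subseteq\lit(e,k)$ by~\eqref{eq:subset}, and $\chi(O,t,i,e)$ negates this clause.
Now let $k$ be universal and $u\in X_k$.
If $\ol u\in C_j$, then $R_k(j,P,i)$ implies $\sigma_u$.
If $u\in C_j$, then $R_k(j,P,i)$ contradicts every disjunct of $\sigma_u$, by (b) and safety.
In both cases $\Sigma$ makes the literal false.

\emph{The reductions.}
For $k=d$, statements (a) and (c) together with the clauses of the QBF give $\neg\Sigma$, that is, $\bigvee_u(u\oplus\sigma_u)$.
We finish as in the normal form of~\cite{BBCP20}.
Write this line as $\Gamma\vee(u\oplus\sigma_u)$, where $u$ is its last universal variable.
Each $\sigma_{u'}$ contains only existential variables left of $u'$, so $u$ may be reduced.
Substituting $0$ and $1$ gives $\Gamma\vee\sigma_u$ and $\Gamma\vee\neg\sigma_u$, and hence $\Gamma$.
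Repeating this yields the empty disjunction.
\qed
\end{proof}

The matching lower bound already holds for the weaker calculus.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item For every $c$ there is $\gamma>0$ such that the following holds for all sufficiently large $d$.
There are infinitely many QBFs with at most $d$ blocks that have a $\Pure$ refutation of some size $N$, but no depth-$\lfloor\gamma\log d\rfloor$ $\fr$ refutation of size $N^c$.
\item There are QBFs with $2n+3$ blocks and $\Pure$ refutations of size $n^{O(1)}$ that require size $2^{n^{\Omega(1)}}$ in $\mathrm{AC}^0[p]$-$\fr$, for every prime $p$ and every fixed depth.
\item If $\fr$ $p$-simulates $\Pure$, then every language in $\mathrm{L}/\mathrm{poly}$ has formulas of polynomial size.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:construct} to a one-sweep program for a function $f$.
From a Frege refutation of the resulting QBF, (F1) gives a circuit for $u$.
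Besides the inputs of $f$, this circuit may read $W$ and $v_1,\dots,v_{n-1}$.
Every winning strategy sets the $v_k$ to $0$, so they cannot carry intermediate results.
Fixing $W$ to $1$ and all $v_k$ to $0$ therefore leaves a circuit for $f$.
It remains to choose $f$.

For the first claim, let $k=\lfloor(d-3)/2\rfloor$.
Let each of $Y_1,\dots,Y_k$ hold a table of $n$ numbers with $\lceil\log(n+1)\rceil$ bits each.
The program starts in state $1$.
In state $q\in\{1,\dots,n\}$ it reads the $q$-th number of the next table and moves to that state.
Numbers outside $\{1,\dots,n\}$ lead to a rejecting state that reads nothing.
The output is $1$ if the last table leads to state $1$.
This program has size $O(kn^2)$.
For $n\ge k$, the $\Pure$ refutation thus has size $N\le n^{c_0}$ with an absolute constant $c_0$.

A matrix as in (F3) gives a table that lists the position of the $1$ in each row, or $0$ if there is none.
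Each bit of the table is a disjunction of matrix entries, and $f$ is then the $(1,1)$ entry of the product.
So a depth-$D$ refutation of size $N^c$ gives circuits for the problem in (F3) of depth $D+O(1)$ and size $n^{O(c)}$.
Let $D=\lfloor\gamma\log d\rfloor$ with $\gamma<1/2$.
For large $d$ we have $k^{1/(2D+O(1))}\ge2^{1/(3\gamma)}$, so (F3) demands size $n^{\Omega(2^{1/(3\gamma)})}$ for all large $n$.
This is a contradiction if $\gamma$ is small enough in terms of $c$.

For the second claim, let $f$ be the majority of $n$ bits.
It has an OBDD of width $n+1$, and (F2) applies.

For the third claim, take a language in $\mathrm{L}/\mathrm{poly}$.
It has layered branching programs of polynomial size in which all nodes of a layer read the same variable.
Giving each layer its own variable produces an OBDD.
A $p$-simulation would give formulas of polynomial size for this OBDD.
Identifying the variables again gives such formulas for the language.
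\qed
\end{proof}

\paragraph{Comparison to the original rule.}
These strategies are made possible by the new literals.
Take a $\Pure$ refutation without new literals, such as the translation of a $\Str$ refutation in Theorem~\ref{thm:basic}.
During a play, call $P^k$ \emph{active} if for every $i\in P$ there is a clause $j$ with $\lit(j,{\le}k)$ false and $\lit(j,{>}k)\subseteq\lit(i,{>}k)$.
The root is active.
After an existential move, the chosen premise of an active object is active.
If the universal player falsifies $\lit(P,k)$ for an active $P^{k-1}$, then $P^k$ is active.
An active axiom exhibits a false clause.
She therefore wins by always using the first active object of the current level.
This strategy has polynomial size and constant depth in the preceding variables, for any number of blocks.

\section{Related Work}

The calculus $\redres$, the strengthening rule, the formulas $\mathrm{CR}'_n$ and the idea of restricting the subset check to existential literals are all due to Tentrup~\cite{Ten17}.
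We know of no earlier formalization of that idea.
B\"ohm and Beyersdorff~\cite{BB26} recently gave a proof system for the core procedure of CAQE without optimizations.
They extract decision lists from it and show that $Q$-resolution with an NP oracle simulates it on formulas of bounded alternation.
Our results concern an optimization outside that model, and Example~\ref{ex:eq} shows that it goes beyond $Q$-resolution already with three blocks.

Reusing a refuted subformula up to subsumption resembles propositional formula caching~\cite{BIPS10}.
The test in $\Pure$ is a local form of the classical rule for pure universal literals, whose effect on QCDCL is studied in~\cite{BPB24}.
Long-distance resolution is known to refute formulas with parity strategies efficiently~\cite{Che17}, and Merge Resolution stores branching programs in its lines~\cite{BBM21}.
Both rely on merging complementary universal literals.
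Here branching programs arise in a level-ordered calculus whose lines are plain sets of input clauses.

Lower bounds through QBFs that force a hard function were introduced in~\cite{BCJ15} and extended to Frege systems in~\cite{BBCP20}.
Simulation by formalizing strategy extraction follows~\cite{BBCP20,CS22}, and the balanced products in Theorem~\ref{thm:upper} are the usual recursive doubling.
QBF resolution with an NP oracle has been characterized, for bounded alternation, by a form of decision lists~\cite{BBMP23}.
That characterization holds for each formula, whereas Corollary~\ref{cor:exact} takes the best encoding of a function.
Communication arguments were used for OBDD-based QBF proofs in~\cite{MS21}.
Two-sweep programs are a nonuniform relative of bimachines~\cite{Sch61}, with an output convention borrowed from self-verifying automata~\cite{DHRS97}.

\section{Conclusion}

We have given two sound versions of strengthening with a subset check on existential literals only.
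For functions whose inputs lie in separate blocks, their strategies correspond to OBDDs and to two-sweep programs, respectively.
Both versions need Frege depth $\Theta(\log d)$ on $d$ blocks for a simulation of fixed polynomial degree, and both are incomparable with $Q$-resolution and with expansion.

These results concern the existence of proofs.
The formulas of Theorem~\ref{thm:construct} contain placeholder clauses that a preprocessor would remove, and we do not claim that a solver finds the short refutations.
It would be interesting to know whether a solver can profit from introducing placeholders on its own.

\end{document}
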